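# Bounding the total pairwise transfer entropy received and sent by a node in undirected Gaussian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise transfer entropy is often summed over sources or targets to identify the receivers and senders of information in a network. Since many sources can carry the same information, it is not clear how large these totals can be. The question is studied here for stable first-order autoregressive networks with symmetric coupling and independent Gaussian noise of unit variance, using one value of the source and the entire past of the target. It is shown that the largest total a node can receive from $n$ sources is $\frac{1}{2\pi}\ln\min(n,\tau)+O(1)$ nats, when the spectral radius is at most $1-1/\tau$. In contrast, the largest total it can send to $n$ targets is of order $\min(\sqrt n,\tau)$. Consequently, thresholding the exact transfer entropy at a small level $\eta$ yields in-degrees of at most $(1+o(1))\ln(1/\eta)/(2\pi\eta)$, whatever the size of the network, while out-degrees can be of order $\eta^{-2}$. The logarithmic law depends on the embedding, and the orders of growth that replace it are determined for a finite target history of length at least two and for an infinite source history. All these bounds are matched by networks with non-negative weights.

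## I. Introduction

The activity of a network can display directed statistical dependencies even when all its links are undirected. Transfer entropy (TE) [1] measures such dependencies through the improvement that a source brings to the prediction of a target. For Gaussian variables it equals half the Granger causality computed with the same embeddings [2].

Novelli, Atay, Jost and Lizier [3] expanded the pairwise TE of a vector autoregressive (VAR) process in network motifs, up to fourth order in the link weights. They found that links into the source raise the TE, while other links into the target lower it, so that hubs are better senders than receivers. From this they anticipated that inferred networks may have a thinned in-degree tail and a relatively fattened out-degree tail.

Related evidence comes from other models. A similar dependence on the in-degrees was obtained perturbatively for Boolean dynamics [4], and the distortion of inferred network properties has been examined numerically [5]. Marinazzo et al. [6] summed Granger causalities over sources and over targets in simulated undirected networks. They observed a narrow distribution of incoming totals and a fat-tailed distribution of outgoing totals, which they attributed to the limited capacity of the nodes. Exact Gaussian expressions are available for particular topologies [7] and, through a Riccati equation, for any given model [8].

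This study asks how large the totals can be. *How much pairwise TE can one node of an undirected network receive, and how much can it send?* Unlinked pairs are included in the sums, as they would be in an analysis of data. A truncated motif expansion cannot settle the question. The two totals coincide at leading order, and they can only become large near instability, where long walks matter. To our knowledge, their extremal growth has not been studied before.

The model and the totals are defined in Section II. It is shown in Section III that, with one source value and the entire target past, the incoming total is at most logarithmic in the number of sources. The outgoing total is bounded by twice the square root of the number of targets. Section IV constructs networks that match these bounds, including the constant $1/(2\pi)$ in front of the logarithm, and derives the largest degrees that thresholding can produce.

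## II. Transfer entropy totals on undirected networks of coupled Gaussians

We work with the stationary VAR(1) process on $N$ nodes

$$
\mathbf Z(t+1)=C\,\mathbf Z(t)+\boldsymbol\varepsilon(t), \tag{1}
$$

where the noise terms are independent standard Gaussians. The matrix $C$ is real and **symmetric**, with spectral radius $\rho<1$. Self-loops and weights of either sign are allowed. We call $1/(1-\rho)$ the relaxation time. The covariance matrices at lags $0$ and $s$ are

$$
\Omega=(I-C^2)^{-1},\qquad \Omega(s)=\Omega C^{|s|}, \tag{2}
$$

so that $\|\Omega\|\le 1/(1-\rho)$. Norms are Euclidean or spectral, and $\preceq$ is the positive semidefinite order.

For two distinct nodes, write $X$ for $X(t)$ and $Y^+$ for $Y(t+1)$. Let $\mathbf Y^{(k)}=(Y(t),\dots,Y(t-k+1))$, and let $\mathbf X^-$ and $\mathbf Y^-$ be the entire pasts up to time $t$. Define

$$
\begin{aligned}
T^{[k]}_{X\to Y}&=I(X;Y^+\mid \mathbf Y^{(k)}),\\
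T_{X\to Y}&=I(X;Y^+\mid \mathbf Y^-),\\
G_{X\to Y}&=I(\mathbf X^-;Y^+\mid \mathbf Y^-).
\end{aligned} \tag{3}
$$

The first is the TE used in [3], and the second is its version with $k=\infty$. The third also embeds the source, so $T_{X\to Y}\le G_{X\to Y}$.

Let $\sigma_k^2=\operatorname{Var}(Y^+\mid\mathbf Y^{(k)})$ and $\sigma=\sigma_\infty$. By Eq. (2), the increment $\mathbf Z(t+1)-\mathbf Z(t-1)$ has covariance $2\Omega(I-C^2)=2I$. Moreover, $Y^+$ has variance $1$ given the past of the whole network. Hence

$$
1\le\sigma^2\le\sigma_k^2\le2\qquad(k\ge2). \tag{4}
$$

Thus all the sources *jointly* transfer at most half a bit to $Y$. If $r$ is the partial correlation of $X$ and $Y^+$ given $\mathbf Y^{(k)}$, the same observations give $r^2\le\frac12$. Therefore, for $2\le k\le\infty$,

$$
\tfrac12r^2\le T^{[k]}_{X\to Y}=-\tfrac12\ln(1-r^2)\le\tfrac12(r^2+r^4). \tag{5}
$$

Now fix an integer $n\ge2$ and $2\le\tau\le\infty$, and put $M=\min(n,\tau)$. The quantities of interest are

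$$
\begin{aligned}
\mathrm{In}&=\sup\sum_{X\in\mathcal S}T_{X\to Y},&
\mathrm{Out}&=\sup\sum_{Y\in\mathcal S}T_{X\to Y},\\
\mathrm{In}^*&=\sup\sum_{X\in\mathcal S}G_{X\to Y},&
\mathrm{In}_k&=\sup\sum_{X\in\mathcal S}T^{[k]}_{X\to Y}.
\end{aligned} \tag{6}
$$

The suprema run over all the networks above with relaxation time at most $\tau$, all choices of the fixed node, and all sets $\mathcal S$ of at most $n$ other nodes. The size $N$ is unrestricted. All constants in $O(\cdot)$ are absolute, and $\asymp$ denotes equality up to absolute positive factors.

## III. Bounding the total pairwise transfer entropy

This section derives upper bounds for the four totals. The final results are collected in Eq. (21).

### A. Incoming transfer

Fix the target $Y$ and let $\mathbf W$ be the vector of the other nodes. Let $F$ be the matrix $C$ with row and column $Y$ deleted, and let $h$ be the vector of weights between $Y$ and $\mathbf W$. Then $\|F\|\le\rho$ and

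$$
\begin{aligned}
\mathbf W(t+1)&=F\mathbf W(t)+hY(t)+\boldsymbol\varepsilon_W(t),\\
Y^+&=C_{YY}Y(t)+h^T\mathbf W(t)+\varepsilon_Y(t).
\end{aligned} \tag{7}
$$

As in the state-space approach to Granger causality [8], we treat $\mathbf W$ as a hidden state. Let $e=Y^+-\mathbb E[Y^+\mid\mathbf Y^-]$ be the innovation, and set

$$
P=\operatorname{Cov}(\mathbf W(t)\mid\mathbf Y^-),\quad
Q=\operatorname{Cov}(\mathbf W(t)\mid\mathbf Y^-,Y^+),\quad
u=\operatorname{Cov}(\mathbf W(t),e)/\sigma .
$$

Gaussian conditioning and Eq. (7) give the Kalman filter relations

$$
Q=P-uu^T=(P^{-1}+hh^T)^{-1},\qquad P=I+FQF. \tag{8}
$$

In particular, $Q$ is positive definite and $I\preceq P\preceq\|\Omega\|I$. The partial correlation that determines $T_{X\to Y}$ is

$$
r_X=u_X/\sqrt{P_{XX}}. \tag{9}
$$

In order to exploit the symmetry of $F$, introduce the positive definite matrices

$$
\Gamma=(I-F)(I+F)^{-1},\qquad A=\tfrac12(I+F)Q(I+F).
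$$

Expanding the products and using Eq. (8) yields

$$
\Gamma A+A\Gamma=Q-FQF=I-uu^T, \tag{10a}
$$

$$
A+\Gamma A\Gamma=Q+FQF\preceq2P-I. \tag{10b}
$$

Let $a_i$ be the eigenvalues of $A$, and let $c_i$ be the coordinates of $u$ in a corresponding orthonormal eigenbasis. In this basis, Eq. (10a) reads

$$
\Gamma_{ij}=\frac{\delta_{ij}-c_ic_j}{a_i+a_j}. \tag{11}
$$

This Cauchy structure is familiar from balanced realisations [9] and from eigenvalue decay bounds for Lyapunov equations [10]. Here, the positivity of $\Gamma$ limits the weight that $u$ can place on any range of eigenvalues. The diagonal entries give $c_i^2\le1$. As shown in Appendix A, for every closed interval $J$ of length $|J|$,

$$
\sum_{i:\ \ln a_i\in J}c_i^2\le\frac{|J|}{2\pi}+2. \tag{12}
$$

Let us first bound the total in terms of a finite $\tau$. By Eq. (10b), every $a_i$ is at most $2\tau$. At most one of them lies below $1/(4\tau)$. Otherwise, the span of two such eigenvectors would contain a unit vector $x$ orthogonal to $u$. Since $\|\Gamma\|\le2\tau$, Eq. (10a) would then give $1=2x^T\Gamma Ax<1$. Using $P_{XX}\ge1$ and Eq. (12), we obtain

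$$
\sum_Xr_X^2\le\|u\|^2\le\frac{\ln(8\tau^2)}{2\pi}+3=\frac1\pi\ln\tau+O(1). \tag{13}
$$

Next, let us bound it in terms of $n$. The norm of $u$ can now be arbitrarily large, so the denominators in Eq. (9) are needed. Appendix B uses Eq. (12) to decompose

$$
u=w+A^{1/2}p+\Gamma A^{1/2}q,\qquad
\|w\|^2\le\frac{\ln n}{\pi}+12,\qquad
\|p\|^2+\|q\|^2\le\frac6n. \tag{14}
$$

Set $y_X=u_X/P_{XX}$ for $X\in\mathcal S$ and $y_X=0$ otherwise, and let $D$ be the diagonal part of $P$. Then

$$
u^Ty=y^TDy=\sum_{X\in\mathcal S}r_X^2 .
$$

Since $P-I\succeq0$ and $y$ has at most $n$ non-zero entries, $y^T(P-I)y\le n\,y^T(D-I)y$. The Cauchy–Schwarz inequality and Eq. (10b) now give

$$
\begin{aligned}
(u^Ty)^2&\le\Big(\|w\|^2+2n\|p\|^2+2n\|q\|^2\Big)\Big(\|y\|^2+\frac{y^T(A+\Gamma A\Gamma)y}{2n}\Big)\\
&\le\Big(\frac{\ln n}{\pi}+24\Big)\Big(1+\frac1{2n}\Big)\,y^TDy .
\end{aligned}
$$

Together with Eq. (13), this proves

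$$
\sum_{X\in\mathcal S}r_X^2\le\frac1\pi\ln M+O(1). \tag{15}
$$

Applying Eq. (15) to the $j$ strongest sources shows that the $j$-th largest value of $r_X^2$ is $O(\ln(2j)/j)$. Hence $\sum_Xr_X^4=O(1)$, and Eq. (5) yields

$$
\sum_{X\in\mathcal S}T_{X\to Y}\le\frac1{2\pi}\ln M+O(1). \tag{16}
$$

### B. Outgoing transfer and embedded sources

The spectral density of the process is the real symmetric matrix $S(\theta)=(I-2C\cos\theta+C^2)^{-1}$. Evaluating it on the eigenvalues of $C$ gives

$$
\tfrac14I\preceq S(\theta)\preceq\min(\tau^2,1/\sin^2\theta)\,I.
$$

Geweke's decomposition [11] applies to any stationary Gaussian pair whose spectral density is bounded and has a bounded inverse. It states that

$$
G_{X\to Y}+G_{Y\to X}+I(X^+;Y^+\mid\mathbf X^-,\mathbf Y^-)
=\frac1{4\pi}\int_{-\pi}^{\pi}\ln\Big(1+\frac{S_{XY}^2/S_{XX}}{S_{YY}-S_{XY}^2/S_{XX}}\Big)d\theta .
$$

The denominator is a Schur complement in a principal submatrix of $S$, so it is at least $\frac14$. For fixed $X$, the numerators sum over $Y$ to at most $(S^2)_{XX}/S_{XX}\le\|S\|$. By concavity of the logarithm,

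$$
\sum_{Y\in\mathcal S}(G_{X\to Y}+G_{Y\to X})
\le\frac n{4\pi}\int_{-\pi}^{\pi}\ln\Big(1+\frac{4\|S(\theta)\|}{n}\Big)d\theta
\le\min(2\sqrt n,4\tau). \tag{17}
$$

The first bound in the minimum follows from $\int_{-\pi}^{\pi}\ln(1+b^2/\sin^2\theta)\,d\theta=4\pi\operatorname{arsinh}b\le4\pi b$. The second follows from $\ln(1+x)\le x$ and $\|S\|\le2/(\tau^{-2}+\sin^2\theta)$, whose integral is at most $4\pi\tau$. Equation (17) bounds both $\mathrm{Out}$ and $\mathrm{In}^*$.

### C. Finite target history

Appendix C shows that, however slowly the network relaxes,

$$
\sigma_k^2\le(1+8/k)\,\sigma^2\qquad(k\ge2). \tag{18}
$$

The residual of $Y^+$ given $\mathbf Y^{(k)}$ is $e+d$, where $d=\mathbb E[Y^+\mid\mathbf Y^-]-\mathbb E[Y^+\mid\mathbf Y^{(k)}]$. The variable $d$ is uncorrelated with $\mathbf Y^{(k)}$ and has variance $\sigma_k^2-\sigma^2$. Let $V_X=\operatorname{Var}(X\mid\mathbf Y^{(k)})$, so that $1\le P_{XX}\le V_X\le\Omega_{XX}$. The partial correlation for history length $k$ is

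$$
r_X^{[k]}=\frac{\sigma}{\sigma_k}\frac{u_X}{\sqrt{V_X}}+\Delta_X,\qquad
\Delta_X=\frac{\operatorname{Cov}(X,d)}{\sigma_k\sqrt{V_X}}. \tag{19}
$$

We have both $\operatorname{Cov}(X,d)^2\le V_X\operatorname{Var}d$ and $\sum_X\operatorname{Cov}(X,d)^2\le\|\Omega\|\operatorname{Var}d$. By Eq. (18),

$$
\sum_{X\in\mathcal S}\Delta_X^2\le 8M/k. \tag{20}
$$

Equations (5) and (19) give $T^{[k]}_{X\to Y}\le2r_X^2+2\Delta_X^2$, and so $\mathrm{In}_k=O(\ln M+M/k)$.

Let us now combine these upper bounds with the lower bounds proved in Section IV. **The main result is that, for all $n\ge2$, $2\le\tau\le\infty$ and $k\ge2$, with $M=\min(n,\tau)$,**

$$
\mathrm{In}=\frac1{2\pi}\ln M+O(1), \tag{21a}
$$

$$
\mathrm{Out}\asymp\min(\sqrt n,\tau), \tag{21b}
$$

$$
\mathrm{In}^*\asymp\min(\sqrt n,\tau), \tag{21c}
$$

$$
\mathrm{In}_k\asymp\ln M+\frac Mk. \tag{21d}
$$

Each lower bound is achieved by networks with non-negative weights and at most $n+1$ nodes.

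## IV. Extremal networks and discussion

Two nodes joined by a link of weight $\frac12$ have $T^{[k]}=T=G=\frac12\ln\frac54$ for all $k\ge2$. All four totals are therefore bounded below by a positive constant, and it suffices to treat the cases where the right-hand sides of Eq. (21) are large.

### A. A target coupled to many time scales

#### 1. Construction

Fix an integer $L\ge2$. For $1\le j\le L/2$, put $\delta_j=(j/L)^2$ and $s_j=1-\delta_j$. Take a star with $n_j\ge1$ leaves and link weights $\sqrt{s_j/n_j}$, and join $Y$ to each of its leaves with weight $\sqrt{b_j/n_j}$. There are no other links. The part $h_j$ of $h$ on star $j$ satisfies $\|h_j\|^2=b_j$, $F^2h_j=s_jh_j$ and $h_j^TFh_j=0$.

The $b_j$ are chosen so that the optimal predictor of $Y$ is explicit. For positive numbers $\nu_j$, set

$$
f(\zeta)=1+\sum_j\frac{\nu_j}{1-s_j\zeta},\qquad
b_j=\frac{\delta_j\nu_jf(s_j)}{f(0)},\qquad
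U_j=\frac{\nu_j}{\delta_jf(s_j)}. \tag{22}
$$

Appendix D provides values of $\nu_j$, independent of the $n_j$, for which

$$
\sum_j\frac{b_j}{\delta_j}\le\frac23,\qquad
U_j\ge\frac1{20j},\qquad
\sum_j\frac{U_j}{1+3j^{-1/2}}\ge\frac2\pi\ln L-O(1). \tag{23}
$$

Let us first check stability. The network is bipartite, with the leaves on one side, and the leaf block of $C^2$ is $F^2+hh^T$. The first inequality in Eq. (23) says that $h^T(I-F^2)^{-1}h\le\frac23$. Hence $I-C^2\succeq\frac13(I-F^2)$ on the leaves. It follows that $\rho^2\le1-1/(3L^2)$, so the relaxation time is at most $6L^2$. Both $F^2$ and $hh^T$ vanish on the leaf vectors orthogonal to all the $h_j$. Inverting the matrix inequality on the span of the $h_j$ therefore gives

$$
\Omega_{XX}\le1+\frac{3}{n_j\delta_j}\qquad\text{for each leaf $X$ of star $j$.} \tag{24}
$$

To compute $u$, let $\widetilde{\mathbf W}$ be the stationary solution of $\widetilde{\mathbf W}(t+1)=F\widetilde{\mathbf W}(t)+\boldsymbol\varepsilon_W(t)$. Put $\widetilde Y(t+1)=h^T\widetilde{\mathbf W}(t)+\varepsilon_Y(t)$. By Eq. (7), both $\mathbf W(t)-\widetilde{\mathbf W}(t)$ and $Y^+-\widetilde Y(t+1)$ are linear functions of $\mathbf Y^-$. Conversely, $(Y,\mathbf W-\widetilde{\mathbf W})$ obeys the stable recursion with matrix $C$, driven by $\widetilde Y$ alone. Thus $Y$ and $\widetilde Y$ have the same past and the same innovations.

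With $\zeta=e^{2i\theta}$, the spectral density of $\widetilde Y$ is

$$
1+\sum_j\frac{b_j(1+s_j)}{(1-s_j\zeta)(1-s_j/\zeta)}=\frac{f(\zeta)f(1/\zeta)}{f(0)}.
$$

The equality holds because both sides tend to $1$ at infinity and, by Eq. (22), have the same simple poles and residues. Since $\operatorname{Re}f\ge1$ on the closed unit disc, the normalised innovation is obtained by applying $\sqrt{f(0)}/f(z^2)$ to $\widetilde Y$, with $z$ the lag operator. Using $\operatorname{Cov}(\widetilde{\mathbf W}(t),\widetilde Y(t+1-l))=(I-F^2)^{-1}F^lh$ for $l\ge0$, we find

$$
u=\sqrt{f(0)}\,(I-F^2)^{-1}f(F^2)^{-1}h=\sum_j\frac{\sqrt{f(0)}}{\delta_jf(s_j)}\,h_j .
$$

Each leaf $X$ of star $j$ therefore has $u_X^2=U_j/n_j$, and by Eq. (24)

$$
2T_{X\to Y}\ge r_X^2\ge\frac{u_X^2}{\Omega_{XX}}\ge\frac{U_j}{n_j+3/\delta_j}. \tag{25}
$$

Finally, for $M\ge24$, choose $L=\lfloor\sqrt{M/6}\rfloor$ and $n_j=\lceil L^2j^{-3/2}\rceil$. The network has at most $3L^2+L+1\le M$ nodes and relaxation time at most $M$. Since $n_j\delta_j\ge j^{1/2}$, Eqs. (23) and (25) give

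$$
2\sum_XT_{X\to Y}\ge\sum_X\frac{u_X^2}{\Omega_{XX}}\ge\frac1\pi\ln M-O(1). \tag{26}
$$

This completes the proof of Eq. (21a).

#### 2. Discussion

Each star supplies one time scale to the target and spreads it over many leaves. A slow fluctuation can be partly predicted from the past of the target, which limits what its leaves can add. Equation (12) expresses this limit, and the construction reaches it across a wide range of scales at once.

The collective transfer never exceeds half a bit [Eq. (4)]. The growth in Eq. (21a) therefore measures how often the same information can be counted by a pairwise analysis.

### B. Hubs

#### 1. Construction

Let $R=\lfloor\min(\sqrt n,\tau/2)\rfloor$ be large. Take a star with hub $H$ and $R^2$ leaves, with uniform weight $a$ given by $R^2a^2=1-1/R$. Its relaxation time is at most $2R$.

For $l=1,2$, let $p_l$ be the variance of $H(t)$ given the pasts of $l$ leaves. Observing those leaves at time $t+1$ reduces it to $p_l/(1+la^2p_l)$. Up to observed terms, $H(t+2)$ equals $sH(t)$ plus independent noise of variance $1+s$, where $s=(R^2-l)a^2$. The leaf values at times of the other parity are independent of all these variables. Hence

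$$
p_l=1+s+\frac{s^2p_l}{1+la^2p_l}.
$$

As $R\to\infty$, the ratio $p_l/R$ tends to the positive root $x_l$ of $lx^2+2x-2=0$. Thus $x_1=\sqrt3-1$ and $x_2=(\sqrt5-1)/2<x_1$. For distinct leaves $X$ and $Y$,

$$
T_{H\to Y}=\tfrac12\ln(1+a^2p_1)\sim\frac{x_1}{2R},\qquad
G_{X\to Y}=\tfrac12\ln\frac{1+a^2p_1}{1+a^2p_2}\sim\frac{x_1-x_2}{2R}. \tag{27}
$$

Summing over the leaves completes the proofs of Eqs. (21b) and (21c).

#### 2. Discussion

The asymmetry found at fourth order in [3] becomes a difference in growth rates near instability. A hub can send a total of order $\sqrt n$, whereas no node can receive more than order $\ln n$. No saturating nonlinearity is needed, in contrast to the mechanism in [6].

Equation (21c) also gives a reason to prefer the single source value used in [3]. The history of one leaf is informative about the hub, and hence about every other leaf. Embedding the sources lets this effect accumulate to order $\sqrt n$, entirely over unlinked pairs.

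### C. Short target histories

#### 1. Construction

Let $m=\lfloor M\rfloor$, $\lambda=1-1/m$ and $V=1/(1-\lambda^2)\in[m/2,m]$. Take $C=\lambda vv^T$ on $m+1$ nodes, where $v$ is the positive unit vector with $v_Y^2=1/(4kV)\le\frac18$ and equal entries elsewhere. Then

$$
\Omega(s)=\delta_{s0}(I-vv^T)+V\lambda^{|s|}vv^T .
$$

The covariance matrix of $\mathbf Y^{(k)}$ is at least $\frac78I$. Each component of $\mathbf Y^{(k)}$ has covariance at most $Vv_Xv_Y$ with $X$, and at most $\lambda Vv_Y^2$ with $Y^+$, in absolute value. Consequently,

$$
\operatorname{Cov}(X,Y^+\mid\mathbf Y^{(k)})\ge\lambda Vv_Xv_Y\big(1-\tfrac87kVv_Y^2\big)\ge\tfrac13Vv_Xv_Y .
$$

Both conditional variances are at most $2$, so $(r_X^{[k]})^2\ge Vv_X^2/(144k)$, where $Vv_X^2\ge\frac7{16}$. Summing over the $m$ sources shows that $\mathrm{In}_k$ is at least a constant multiple of $M/k$.

For the logarithmic term, build the network of Section IV A with $M'=\min(M,k)$ in place of $M$. For large $M'$, Eqs. (4), (19), (20) and (26) give

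$$
\Big(\sum_X(r_X^{[k]})^2\Big)^{1/2}\ge\Big(\frac{\ln M'}{2\pi}-O(1)\Big)^{1/2}-\sqrt8 .
$$

Hence $\mathrm{In}_k$ is also at least a constant multiple of $\ln M'$, with bounded $M'$ covered by the two-node network. Since $\ln M\le\ln M'+M/k$, Eq. (21d) follows.

#### 2. Discussion

A weakly coupled target needs a long history to recognise a slow mode that its sources display clearly. By Eq. (21d), a history of order $M/\ln M$ is necessary and sufficient for a logarithmic bound to hold over all the networks considered. For any fixed $k\ge2$, the worst-case total is linear in $M$.

### D. Degrees of the inferred network

Suppose that a link $X\to Y$ is inferred whenever $T_{X\to Y}\ge\eta$. Let $d_{\rm in}(\eta)$ and $d_{\rm out}(\eta)$ be the largest inferred degrees over all stable undirected networks of any size. As $\eta\to0$,

$$
d_{\rm in}(\eta)=(1+o(1))\frac{\ln(1/\eta)}{2\pi\eta},\qquad d_{\rm out}(\eta)\asymp\frac1{\eta^2}. \tag{28}
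$$

For the upper bounds, Eqs. (16) and (17) give $\eta d_{\rm in}\le\frac1{2\pi}\ln d_{\rm in}+O(1)$ and $\eta d_{\rm out}\le2\sqrt{d_{\rm out}}$. The lower bound on $d_{\rm out}$ follows from Eq. (27) with $R=\lfloor1/(4\eta)\rfloor$.

For the lower bound on $d_{\rm in}$, use the network of Section IV A with

$$
L=\lfloor\eta^{-1/2}/13\rfloor,\qquad n_j=\lfloor U_j/(2\eta)-3/\delta_j\rfloor .
$$

These integers are positive, because $U_j/(2\eta)\ge4L^2/j$ by Eq. (23). Every leaf passes the threshold by Eq. (25). By Eq. (23) again, the number of leaves is at least $(\ln(1/\eta)-O(1))/(2\pi\eta)$.

Equation (28) gives a worst-case form of the effect on degree tails anticipated in [3]. At a fixed threshold, the inferred in-degree has a cut-off that does not depend on the true degree. The cut-off for the out-degree is almost quadratically larger.

### E. Further remarks

Symmetry cannot be dropped. Let a root node drive $n$ sources through directed links of weight $1$, and let each source drive $Y$ with weight $1/n$. The spectral radius is zero, and $\mathbf Y^-$ is independent of $(X,Y^+)$. Each source has

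$$
r_X^2=\frac{(1+1/n)^2}{2(2+1/n)}\ge\frac14,
$$

so the incoming total is at least $n/8$.

The results concern exact values of the TE and worst-case networks. They do not address the bias of finite-sample estimates or the totals in typical network ensembles.

## V. Conclusion

The total pairwise TE received and sent by a node was studied for stable, symmetrically coupled VAR(1) networks with independent Gaussian noise of unit variance. With one source value and the entire target past, the largest incoming total was determined up to an additive constant, and the largest outgoing total up to a constant factor [Eq. (21)]. Their different growth rates lead to different cut-offs for the inferred in- and out-degrees [Eq. (28)]. In the worst case, the logarithmic bound is lost if the target history is short or the source history is infinite.

The sharp constants in Eqs. (21b)–(21d) remain open, as does the case of a finite source embedding. It would also be of interest to know whether the logarithmic law persists for reversible nonlinear dynamics.

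## Appendix A: Derivation of Eq. (12)

The bound is analogous to Widom's boundedness condition for Hankel moment matrices [12]. We give a direct proof, since the constant matters.

The kernel $\kappa(x)=\operatorname{sech}(x/2)$ has integral $2\pi$ and a positive Fourier transform. Hence $\langle\mu,\omega\rangle=\iint\kappa(x-x')\,d\mu(x)\,d\omega(x')$ is a positive semidefinite form on finite signed measures.

Let $\mu$ place mass $c_i^2$ at $\ln a_i$ for each $\ln a_i\in J$, and let $m$ be its total mass. Test $\Gamma\succeq0$ on the vector with entries $c_i\sqrt{2a_i}$ at these indices and zero elsewhere. Since $2\sqrt{a_ia_j}/(a_i+a_j)=\kappa(\ln a_i-\ln a_j)$, Eq. (11) gives

$$
\langle\mu,\mu\rangle\le m .
$$

Let $\omega$ have density $1/(2\pi)$ on $J$, together with an atom of mass $\frac12$ at each endpoint. For $x\ge0$, put $\vartheta=2\arctan e^{-x/2}\in(0,\pi/2]$. Then

$$
\frac1{2\pi}\int_x^\infty\kappa=\frac\vartheta\pi\le\frac{\sin\vartheta}2=\frac{\kappa(x)}2 .
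$$

The atoms therefore compensate for the two missing tails, and $\kappa*\omega\ge1$ on $J$. Thus $\langle\mu,\omega\rangle\ge m$.

In $\langle\omega,\omega\rangle$, the density contributes at most $|J|/(2\pi)$, the cross terms at most $1$, and the atoms at most $1$. By the Cauchy–Schwarz inequality,

$$
m^2\le\langle\mu,\mu\rangle\langle\omega,\omega\rangle\le m\Big(\frac{|J|}{2\pi}+2\Big),
$$

which proves Eq. (12).

## Appendix B: Derivation of Eq. (14)

We work in the eigenbasis of $A$ and call $c_i^2$ the mass of index $i$. By Eq. (12), a unit interval of values of $\ln a_i$ has mass at most $3$. Summing geometric series gives, for every $a>0$,

$$
\sum_{a_i\ge a}c_i^2\,\frac a{a_i}\le5,\qquad\sum_{a_i\le a}c_i^2\,\frac{a_i}a\le5. \tag{B1}
$$

Call an index *high* if $a_i>n$, *low* if $a_i<1/n$, and *middle* otherwise. The middle indices have total mass at most $\frac1\pi\ln n+2$.

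We first construct a vector $v=u-\Gamma A^{1/2}q$ with three properties:

1. $\|q\|^2\le1/n$.
2. $|v_i|\le|c_i|$ at all middle and high indices.
3. $\sum_{i\text{ low}}v_i^2\le10$.

If the low indices have total mass below $1$, take $q=0$. Otherwise, list them by decreasing $a_i$. Let $K$ be the shortest initial segment whose mass $m$ is at least $1$. Since $c_i^2\le1$, we have $m\le2$.

Put $\xi_i=c_i/m$ on $K$ and $\xi_i=0$ elsewhere, and take $q=-A^{1/2}\xi$. Then $\|q\|^2\le1/(nm)$, which is the first property. By Eq. (11),

$$
v_i=c_i+(\Gamma A\xi)_i=c_i\chi_i+\frac{\xi_i}2,\qquad
\chi_i=\frac1m\sum_{j\in K}c_j^2\frac{a_i}{a_i+a_j}\in[0,1].
$$

This gives the second property. On $K$ we have $|v_i|\le\frac32|c_i|$, so these indices contribute at most $\frac92$ to the third. For the remaining low indices, $\chi_i\le a_i/a_*\le1$, where $a_*=\min_{j\in K}a_j$. They contribute at most $5$ by Eq. (B1).

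Now let $w$ be the restriction of $v$ to the low and middle indices. Set $p_i=v_i/\sqrt{a_i}$ at the high indices and $p_i=0$ elsewhere. Then $v=w+A^{1/2}p$ and $\|w\|^2\le\frac1\pi\ln n+12$. Moreover, $\|p\|^2\le5/n$ by Eq. (B1). This proves Eq. (14).

## Appendix C: Prediction from a finite history

Moment representations of the kind used below are known for reflection-positive processes, and Inoue [13] obtained $1/k$ asymptotics of the excess prediction error for individual long-memory processes. Here the bound must be uniform over networks, with eigenvalues of either sign.

The spectral density of $Y$ is rational and positive. It therefore equals $\sigma^2|\psi(e^{i\theta})|^2$, where $\psi$ is a real rational function with $\psi(0)=1$ and no zeros or poles in the closed unit disc. The filter $\phi=1/\psi$ maps $Y$ to its innovations and is positive on $[-1,1]$. By Eq. (2), the Taylor coefficients of $\psi$ satisfy

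$$
\sigma^2\psi_j=\operatorname{Cov}(Y(t+1+j),e)=[C^j\Omega\,\phi(C)]_{YY}.
$$

Diagonalising $C$ gives $\psi(z)=\sum_l\gamma_l/(1-\lambda_lz)$, with distinct $\lambda_l\in(-1,1)$ and positive $\gamma_l$ that sum to $1$.

Let $\Psi(x)=\sum_l\gamma_l/(x-\lambda_l)$. Its zeros are simple and interlace its poles, and $\Psi'<0$ at each zero. Also $\Psi(-1)<0<\Psi(1)$. Hence $1/((x^2-1)\Psi(x))$ has only simple poles $\beta_l\in[-1,1]$, with positive residues $\omega_l$. It behaves as $1/x$ at infinity, so $\sum_l\omega_l=1$. Substituting $x=1/z$ into its partial fraction expansion yields

$$
\phi(z)=(1-z^2)\sum_l\frac{\omega_l}{1-\beta_lz}.
$$

For $|z|=1$ and $z\ne\pm1$, each $1-\beta_lz$ lies on the segment joining the perpendicular vectors $1-z$ and $1+z$. The summands thus lie in a sector of opening $\pi/2$, and

$$
|1-z^2|\sum_l\frac{\omega_l}{|1-\beta_lz|}\le\sqrt2\,|\phi(z)|. \tag{C1}
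$$

For $k\ge3$, let $m=\lfloor(k-1)/2\rfloor\ge k/4$ and $E(z)=\sum_{j=1}^mz^{2j}$. Define

$$
\phi_k(z)=(1-z^2)\sum_l\omega_l\,\frac{1-E(z)/E(1/\beta_l)}{1-\beta_lz},
$$

with $1/E(1/\beta_l)=0$ if $\beta_l=0$. Each numerator vanishes at the zero of its denominator. So $\phi_k$ is a polynomial of degree at most $2m+1\le k$ with $\phi_k(0)=1$, and it is the error filter of a predictor based on $\mathbf Y^{(k)}$.

Since $E(1/\beta_l)\ge m$, Eq. (C1) gives $|\phi_k/\phi-1|\le\sqrt2\,|E|/m$ on the unit circle. There, $\phi_k/\phi-1$ has mean zero and $|E|^2$ has mean $m$. Therefore

$$
\frac{\sigma_k^2}{\sigma^2}\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{\phi_k}{\phi}\Big|^2d\theta\le1+\frac2m\le1+\frac8k .
$$

The case $k=2$ follows from Eq. (4).

## Appendix D: Weights satisfying Eq. (23)

For $x>0$, define the decreasing functions

$$
g(x)=\int_0^{1/2}x^{-\alpha}d\alpha,\qquad
\varphi(x)=\frac1\pi\int_0^{1/2}\sin(\pi\alpha)\,x^{-\alpha}d\alpha\le\frac{g(x)}\pi .
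$$

Take $\nu_j=\int_{\delta_{j-1}}^{\delta_j}\varphi(x)\,dx$, with $\delta_0=0$.

Euler's integral $\int_0^\infty x^{-\alpha}(x+\delta)^{-1}dx=\pi\delta^{-\alpha}/\sin(\pi\alpha)$ gives $\int_0^\infty\varphi(x)(x+\delta)^{-1}dx=g(\delta)$. Since $1-s_is_j\ge s_j(\delta_i+\delta_j)$, it follows that

$$
f(s_j)\le1+\frac1{s_j}\sum_i\frac{\nu_i}{\delta_i+\delta_j}\le1+\frac{g(\delta_j)}{s_j}. \tag{D1}
$$

Integrating first in $x$ shows that $\int_0^1g=\int_0^1g^2=\ln2$. Using $s_j\ge\frac34$ and $f(0)\ge1$, we obtain

$$
\sum_j\frac{b_j}{\delta_j}\le\sum_j\nu_jf(s_j)\le\frac1\pi\int_0^1\Big(g+\frac43g^2\Big)=\frac{7\ln2}{3\pi}<\frac23 .
$$

This is the first inequality in Eq. (23).

Next, $\nu_j\ge(\delta_j-\delta_{j-1})\varphi(\delta_j)$. With $g$ and $\varphi$ evaluated at $\delta_j$, Eq. (D1) gives

$$
U_j\ge\frac2{\pi j}\cdot\Big(1-\frac1{2j}\Big)\cdot\frac{\pi\varphi}g\cdot s_j\cdot\frac g{s_j+g}. \tag{D2}
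$$

The last four factors are at most $1$, and at least $\frac12$, $\frac2\pi$, $\frac34$ and $\frac13$, respectively. For the second of these, note that $\pi\varphi/g$ averages the increasing function $\sin\pi\alpha$ against an increasing weight. For the fourth, note that $g\ge\frac12$. Hence $U_j\ge1/(2\pi^2j)\ge1/(20j)$, which is the second inequality.

Finally, put $\ell=\ln(1/\delta_j)=2\ln(L/j)\ge\ln4$. Substituting $\beta=\frac12-\alpha$ yields

$$
1-\frac{\pi\varphi}g=\frac{\int_0^{1/2}(1-\cos\pi\beta)e^{-\beta\ell}d\beta}{\int_0^{1/2}e^{-\beta\ell}d\beta}\le\frac{2\pi^2}{\ell^2}.
$$

The quantities $1-s_j=e^{-\ell}$ and $1/g=\ell/(e^{\ell/2}-1)$ are also $O(\ell^{-2})$. A product of numbers in $[0,1]$ is at least one minus the sum of their distances from one, so Eq. (D2) implies

$$
\frac{U_j}{1+3j^{-1/2}}\ge\frac2{\pi j}-O(j^{-3/2})-O\Big(\frac1{j\ln^2(L/j)}\Big).
$$

Both error terms have bounded sums over $j\le L/2$. For the second, the indices with $2^m\le L/j<2^{m+1}$ contribute $O(m^{-2})$ for each $m\ge1$. Summing over $j$ proves the last inequality in Eq. (23).
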